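\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bk}{\boldsymbol{k}}

\title{A Short Proof of a Sufficient D-Stability Condition\\ for Non-Square Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the columns of a real $m\times n$ matrix be divided into $m$ groups. Tong and Su proved that if every square matrix formed by taking one column from each group is Volterra-Lyapunov stable, then the non-square matrix is D-stable, with the convention that groups whose gains all vanish are deleted. This note gives a self-contained proof in a few lines. An eigenvector that violates the conclusion selects one column from each group, and the same vector violates the Lyapunov inequality of the selected matrix.
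\end{abstract}

\section{INTRODUCTION}

A decentralized controller should keep a plant stable when its loops are retuned or switched off. For low-gain integral control of a square plant, this requirement leads to D-stability conditions on the steady-state gain matrix and its principal submatrices \cite{CM}. Volterra-Lyapunov stability is a classical way to guarantee them \cite{BBP,Cross}.

When a plant has more inputs than outputs, each output can be assigned a group of inputs. Keeping one input from each group gives a \emph{squared matrix} of the gain matrix. Su \cite{Su} showed that a diagonal Lyapunov solution common to all squared matrices implies a non-square form of D-stability, and conjectured that a separate solution for each squared matrix is enough. Tong and Su proved the conjecture \cite[Theorem 1]{TS24}. They later condensed their argument \cite[Section 3 and Appendix A]{TS26}, and that version is the simplest earlier proof we know. Both versions add up the Lyapunov inequalities of all the squared matrices, with weights chosen to reproduce the given gains up to column scaling. Most of the work lies in a combinatorial lemma that constructs these weights by induction over the groups.

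This note proves the same theorem by reading off a single squared matrix from an eigenvector and using the Lyapunov inequality of that matrix alone. The proof constructs no weights, has no induction, and quotes no stability theorem. Zero gains and principal submatrices need no separate reduction.

The two ingredients are old. Evaluating a Lyapunov inequality at an eigenvector is the textbook proof of the easy half of Lyapunov's theorem. Choosing one column from each group by a sign test comes from the theory of P-matrices: see the sign non-reversal criterion \cite{FP,GN}, the representative submatrices of Cottle and Dantzig \cite{CD}, and the P-matrix sets of Song, Gowda and Ravindran \cite{SGR}. Those sign tests use real vectors and concern the P-property, which does not imply stability. A related test for Volterra-Lyapunov stability, due to Barker, Berman and Plemmons \cite{BBP}, is recalled in Remark~\ref{rem}. Our contribution is the observation that this kind of selection, applied to a complex left eigenvector, proves the whole Tong--Su theorem.

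\section{DECENTRALIZED STABILITY OF NON-SQUARE MATRICES BY COLUMN SELECTION}

We begin with the setting of \cite{TS24}. Let $A\in\mathbb{R}^{m\times n}$, and fix a division of its columns into $m$ groups of sizes $p_1,\dots,p_m\ge1$:
\[
A=[\ba_{1,1},\dots,\ba_{1,p_1}\mid\cdots\mid\ba_{m,1},\dots,\ba_{m,p_m}].
\]
The controller gains form a block diagonal matrix
\begin{equation}\label{eq:K}
K=\diag(\bk_1,\dots,\bk_m)\in\mathbb{R}^{n\times m},\qquad
\bk_i=(k_{i,1},\dots,k_{i,p_i})^T,\quad k_{i,j}\ge0,
\end{equation}
and they are retuned by $E=\diag(\varepsilon_{1,1},\dots,\varepsilon_{m,p_m})$, where $\varepsilon_{i,j}\ge0$. Writing $w_{i,j}=\varepsilon_{i,j}k_{i,j}\ge0$, we have
\begin{equation}\label{eq:AEK}
AEK=\Big[\sum_{j=1}^{p_1}w_{1,j}\ba_{1,j},\ \dots,\ \sum_{j=1}^{p_m}w_{m,j}\ba_{m,j}\Big].
\end{equation}
For a nonempty set $J\subseteq\{1,\dots,m\}$, let $[AEK]_J$ be the principal submatrix indexed by $J$. Group $i$ is \emph{in service} if $\varepsilon_{i,j}>0$ for some $j$.

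\begin{definition}[\cite{TS24}]\label{def:D}
The matrix $A$ is \emph{D-stable} if some $K$ of the form \eqref{eq:K} has the following property: for every non-negative diagonal $E$ and every nonempty set $J$ of groups in service, all eigenvalues of $[AEK]_J$ have positive real part.
\end{definition}

Deleting the groups that are out of service is the convention of Tong and Su. It appears in and after Definition~2 of \cite{TS24} and is spelled out in \cite[Note 1]{TS26}. It cannot be dropped: if $J$ contains such a group, then $[AEK]_J$ has a zero column, whatever $A$ and $K$ are.

\begin{definition}[\cite{Su,TS24}]
The \emph{squared matrices} of $A$ are the $m\times m$ matrices
\[
A_\kappa=[\ba_{1,\kappa_1},\dots,\ba_{m,\kappa_m}],\qquad
\kappa=(\kappa_1,\dots,\kappa_m),\quad 1\le\kappa_i\le p_i.
\]
\end{definition}

\begin{definition}[\cite{Cross,Su,TS24}]
A real square matrix $B$ is \emph{Volterra-Lyapunov stable} if $BD+DB^T$ is positive definite for some positive diagonal matrix $D$. The matrix $A$ is \emph{individually Volterra-Lyapunov stable} if each $A_\kappa$ has this property, so that each $\kappa$ has its own positive diagonal $D_\kappa$ with
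\begin{equation}\label{eq:VL}
A_\kappa D_\kappa+D_\kappa A_\kappa^T>0 .
\end{equation}
\end{definition}

Below, $x^*$ is the conjugate transpose of $x$. A real symmetric positive definite matrix $S$ satisfies $x^*Sx>0$ for every nonzero complex vector $x$, because $x^*Sx=u^TSu+v^TSv$, where $u$ and $v$ are the real and imaginary parts of $x$.

\subsection{Illustrative Example}

The difficulty is that $D_\kappa$ may have to vary with $\kappa$. Take
\[
A=\left[\begin{array}{rr|rr}1&1&0&3\\0&-3&1&1\end{array}\right],
\qquad
A_{(1,2)}=\begin{bmatrix}1&3\\0&1\end{bmatrix},
\qquad
A_{(2,1)}=\begin{bmatrix}1&0\\-3&1\end{bmatrix}.
\]
The identity solves \eqref{eq:VL} for $\kappa=(1,1)$ and $\kappa=(2,2)$. A positive matrix $\diag(d_1,d_2)$ solves it for $\kappa=(1,2)$ exactly when $4d_1>9d_2$, and for $\kappa=(2,1)$ exactly when $4d_2>9d_1$. Thus $A$ is individually Volterra-Lyapunov stable, but no diagonal solution is common to its squared matrices. The proof below chooses $\kappa$ before it looks at $D_\kappa$, so it never has to reconcile different solutions.

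\subsection{The Sufficient Condition and Its Proof}

\begin{theorem}[Tong and Su \cite{TS24}]\label{thm}
Let $A\in\mathbb{R}^{m\times n}$ be individually Volterra-Lyapunov stable, let $K$ have the form \eqref{eq:K}, and let $E$ be non-negative and diagonal. Let $J\subseteq\{1,\dots,m\}$ be a nonempty set such that each $i\in J$ has some $w_{i,j}>0$. Then every eigenvalue of $[AEK]_J$ has positive real part.

In particular, $A$ is D-stable, and any $K$ with all $k_{i,j}>0$ serves in Definition~\ref{def:D}.
\end{theorem}

\begin{proof}
Suppose that $[AEK]_J$ has an eigenvalue $\sigma$ with $\re\sigma\le0$. Take a left eigenvector and extend it by zeros outside $J$ to a nonzero vector $x\in\mathbb{C}^m$. By \eqref{eq:AEK}, the eigenvector equations are $\sum_j w_{i,j}\,x^*\ba_{i,j}=\sigma\bar x_i$ for $i\in J$. Multiplying by $x_i$ and taking real parts gives
\[
\sum_{j=1}^{p_i}w_{i,j}\re\big(x_i\,x^*\ba_{i,j}\big)=|x_i|^2\re\sigma\le0
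\qquad(i\in J).
\]
The coefficients $w_{i,j}$ in this sum are non-negative and not all zero. So each $i\in J$ has an index $\kappa_i$ with
\begin{equation}\label{eq:choice}
\re\big(x_i\,x^*\ba_{i,\kappa_i}\big)\le0 .
\end{equation}
For $i\notin J$ we have $x_i=0$, so \eqref{eq:choice} holds with $\kappa_i=1$. For this $\kappa$, write $D_\kappa=\diag(d_1,\dots,d_m)$. Then
\[
x^*\big(A_\kappa D_\kappa+D_\kappa A_\kappa^T\big)x
=2\re\big(x^*A_\kappa D_\kappa x\big)
=2\sum_{i=1}^m d_i\re\big(x_i\,x^*\ba_{i,\kappa_i}\big)\le0,
\]
which contradicts \eqref{eq:VL}.

If all $k_{i,j}>0$, the condition on $J$ says exactly that its groups are in service. This gives the last assertion.
\end{proof}

\begin{remark}\label{rem}
For positive gains, the weights of Tong and Su also yield a diagonal Lyapunov solution for $AEK$ itself. This is not part of their theorem, but the same selection recovers the existence of such a solution if we quote one classical result. By \cite{BBP}, a real square matrix $B$ is Volterra-Lyapunov stable if and only if $HB$ has a positive diagonal entry for every nonzero real symmetric positive semidefinite $H$.

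Under the hypotheses of Theorem~\ref{thm}, suppose that $B=[AEK]_J$ fails this test at some $H$, and extend $H$ by zeros to order $m$. Then $\sum_jw_{i,j}(H\ba_{i,j})_i\le0$ for $i\in J$, while $(H\ba_{i,j})_i=0$ for $i\notin J$. Hence some $\kappa$ has $(HA_\kappa)_{ii}=(H\ba_{i,\kappa_i})_i\le0$ for all $i$. So $A_\kappa$ fails the test as well, contrary to \eqref{eq:VL}. Therefore $[AEK]_J$ is Volterra-Lyapunov stable.
\end{remark}

\section{CONCLUSION}

The Tong--Su theorem follows from the eigenvector equation and the fact that a non-positive weighted average has a non-positive term. For an individually Volterra-Lyapunov stable matrix, this one argument covers all non-negative gains and every principal submatrix in which each group keeps a positive gain. It concerns sufficiency for a fixed grouping of the columns. The two questions raised in \cite{TS24}, of characterizing non-square D-stability and of choosing a suitable grouping, are not addressed here.

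\end{document}
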